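# Exact error rates for sparse (group) classification with Lipschitz losses: the tail of the loss sets the exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Dedieu (2019) bounds the L2 error of the L1, Slope and Group L1-L2 estimators by a multiple of $\sqrt\varepsilon$ for every convex Lipschitz loss, where $\varepsilon\asymp(s/n)\log(G/s)+m/n$. We determine how far this rate can be improved for the direction of a sparse classifier, under a Gaussian design with label noise of level $\sigma$. For every loss with a regular tail, the three estimators reach the rate $\sqrt{\varepsilon(\sigma+\gamma_f(\varepsilon))}$, where $\gamma_f$ solves an explicit equation in the tail of the loss. No symmetric convex penalty does better, and the two bounds match up to constants. Without noise, a loss that decays as $t^{-q}$, $0<q<1$, has the exact rate $\varepsilon^{(1+q)/(1+2q)}$. Every exponent strictly between $2/3$ and $1$ therefore occurs. Finally, we construct a single irregular Lipschitz loss with which the three estimators reach the noiseless minimax rate $\varepsilon$.

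## 1 Introduction

Let $(x_i,y_i)$, $i\le n$, be independent, with $x_i\sim N(0,I_p)$, $y_i\in\{-1,1\}$ and

$$\mathbb P(y_i=1\mid x_i)=\big(1+e^{-\langle x_i,\theta\rangle/\sigma}\big)^{-1}.$$

Here $\theta$ is a unit vector and $\sigma\in[0,1]$ is the noise level. The value $\sigma=0$ means $y_i=\mathrm{sign}\langle x_i,\theta\rangle$. Given a loss $f$ and a convex penalty $\Omega$, we study

$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^p}J(\beta),\qquad J(\beta)=\frac1n\sum_{i=1}^nf(y_i\langle x_i,\beta\rangle)+\Omega(\beta).\tag{1}$$

Accuracy is measured by $\mathrm{err}(\beta)=\big\|\beta/\|\beta\|-\theta\big\|$, where $\|\cdot\|$ is the Euclidean norm and $\mathrm{err}(0)=1$.

The coordinates form $G$ groups of size $d$, and $\beta_j$ denotes the restriction of $\beta$ to group $j$. The vector $\theta$ is *$s$-sparse*: at most $s$ groups, containing $m=sd$ coordinates, are non-zero. Ordinary sparsity is the case $d=1$. We assume $n\le p$ throughout, as Dedieu (2019) does, and set

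$$\ell_j^2=d-1+\log(2eG/j),\qquad\varepsilon=s\ell_s^2/n.$$

Dedieu (2019) bounds $\|\hat\beta-\beta^*\|$ by a multiple of $\sqrt\varepsilon/\kappa^*$, where $\beta^*$ minimizes the population loss and $\kappa^*$ is a restricted eigenvalue of its Hessian. In our model with $\sigma>0$, $\beta^*$ is a multiple of $\theta$, and a 1-Lipschitz loss has curvature at most $1/\|\beta^*\|$ orthogonally to $\theta$. The resulting guarantee on $\mathrm{err}(\hat\beta)$ is thus never better than $\sqrt\varepsilon$. The simulations of that paper report this same error, and suggest that the choice of loss is immaterial.

**What this paper is about:** We show that the exponent $1/2$ can be improved when the noise is small, by an amount that depends on the loss. What matters is the slope of the loss on points that are classified correctly with a large margin. For regular losses we find the exact rate and prove that no symmetric convex penalty improves it. Changing the loss does improve it, up to the minimax rate. In particular, with logistic labels and small noise, a slowly decaying loss beats the penalized likelihood by a power of $\varepsilon$.

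**Organization of the paper:** Section 2 reviews earlier work and Section 3 gives the assumptions. Section 4 states the upper and lower bounds. Section 5 compares them with the minimax rate. The proofs are in the appendices.

## 2 Related work

Rates of order $\sqrt\varepsilon$ for Slope are due to Bellec, Lecué and Tsybakov (2018) for least squares. Alquier, Cottet and Lecué (2019) and Dedieu (2019) treat Lipschitz losses. For sign measurements, Plan and Vershynin (2013), Zhang, Yi and Jin (2014) and Genzel and Stollenwerk (2020) analyze convex programs, with guarantees no faster than $n^{-1/2}$.

The maximum L1-margin classifier has exponent $1/3$ (Chinot et al., 2022), even for sparse signals (Stojanovic, Donhauser and Yang, 2022). The latter work is the closest to our lower bound, and it also uses Gaussian comparison. It concerns one estimator without a tuning parameter.

Non-convex methods reach the noiseless rate $\varepsilon$ up to logarithms (Jacques et al., 2013; Matsumoto and Mazumdar, 2022). Without sparsity, the role of small noise is studied by Kuchelmeister and van de Geer (2023) and Hsu and Mazumdar (2024).

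Polynomially decaying losses come from distance weighted discrimination, or DWD (Marron, Todd and Ahn, 2007). Wang and Zou (2015) introduced its sparse version, and found no significant numerical difference between decay exponents. Ji et al. (2020) showed that such tails change the limiting direction of the ridge path. We know of no earlier result in which the exponent of the estimation rate varies with the tail.

For least squares, Bellec (2018) lower bounds the error of convex estimators by a noise barrier and a large signal bias. Celentano and Montanari (2019) prove asymptotic lower bounds over symmetric convex penalties. The two cases in our lower bound follow the spirit of Bellec's two quantities.

## 3 Framework of study

Let $a(t)=-f'(t^-)$ be the opposite of the left derivative. The constants $c,C,K$ below are positive and depend only on $L$.

**Assumption 1 (Lipschitz classification loss).** The loss $f$ is non-negative, convex, non-increasing and 1-Lipschitz. For some $L\ge1$, $f(0)\le L$ and $a(1)\ge1/L$.

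Any non-negative, convex, non-increasing Lipschitz loss with a negative right derivative at $0$ satisfies this after rescaling. Rescaling the loss only rescales the penalty. The next assumption is used for the lower bound only.

**Assumption 2 (Regular tail).** $a(tt')\le L\,a(t)\,a(t')$ for all $t,t'\ge1$.

The following losses satisfy both assumptions.

**Support vector machines.** $f(t)=(1-t)_+$, with $a(t)=\mathbf 1\{t\le1\}$.

**Logistic regression.** $f(t)=\log(1+e^{-t})$. Assumption 2 follows from $tt'\ge t+t'-1$.

**DWD with exponent $q>0$.** $f(t)=1-t$ for $t\le q/(q+1)$, and $f(t)=q^q(q+1)^{-q-1}t^{-q}$ otherwise.

The loss enters the rates through

$$M(B)=\int_0^Bt\,a(t)\,dt,\qquad\Gamma(\gamma)=\gamma^3M(1/\gamma)^2.$$

For small $\varepsilon$, let $\gamma_f(\varepsilon)$ be the smallest positive solution of $\Gamma(\gamma)=\varepsilon$.

Our upper bound concerns the norms

$$N(\beta)=\sum_{j=1}^G\lambda_j\|\beta\|_{(j)},\qquad\lambda_j\propto1\ \text{ or }\ \lambda_j\propto\ell_j,\qquad\sum_{j\le s}\lambda_j^2=1,\tag{2}$$

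where $\|\beta\|_{(1)}\ge\|\beta\|_{(2)}\ge\cdots$ are the sorted group norms. They include the L1, Slope and Group L1-L2 norms of Dedieu (2019). Our lower bound covers a much larger class.

**Definition 1.** A *symmetric penalty* is a function $\Omega(\beta)=\Omega_0(\|\beta_1\|,\dots,\|\beta_G\|)$, where $\Omega_0:\mathbb R^G\to[0,\infty]$ is convex and invariant under permutations and sign changes. We require that $\Omega_0$ vanishes exactly at $0$, and that its domain is closed with $\Omega_0$ continuous on it.

This includes Slope with arbitrary weights, ridge and the elastic net. For $d=1$, an L1 constraint may be added.

## 4 Statistical analysis

### 4.1 Upper bound

**Theorem 1.** Under Assumption 1 there are $K,C_1,C$ with the following property. Let $\theta$ be $s$-sparse, and suppose that

$$K\sigma\le\gamma\le1/K,\qquad\Gamma(\gamma)\ge K\varepsilon.$$

Let $\Omega=C_1\sqrt{\varepsilon\gamma}\,N$, with $N$ as in (2). With probability at least $1-Ce^{-n\varepsilon}$, every solution of (1) satisfies

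$$\mathrm{err}(\hat\beta)\le C\sqrt{\varepsilon\gamma}.$$

The proof is in Appendix B.

**Connection with prior work:** The regularization level is that of Dedieu (2019) times a factor of order $\sqrt\gamma$. The intuition is as follows. When $\|\beta\|=1/\gamma$, only a fraction $\gamma$ of the sample contributes much to the noise in the gradient, so a penalty of size $\sqrt{\varepsilon\gamma}$ dominates this noise. The loss pulls $\beta$ away from the origin with a force of order $\gamma^2M(1/\gamma)$. The condition on $\Gamma$ says that this force exceeds the penalty. A heavier tail gives more force without adding much noise.

### 4.2 Lower bound for every symmetric penalty

Let $h=\lfloor s/2\rfloor$, $\mathcal J_1=\{1,\dots,h\}$ and $\mathcal J_2=\{h+1,\dots,2h\}$. Let $e_j$ be the first basis vector of group $j$. Define

$$\theta^\circ=\frac{\mu_1}{\sqrt h}\sum_{j\in\mathcal J_1}e_j+\frac{\mu_2}{\sqrt h}\sum_{j\in\mathcal J_2}e_j,\qquad\mu_2=\varepsilon^{3/5},\quad\mu_1=\sqrt{1-\mu_2^2}.$$

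**Theorem 2.** Under Assumptions 1 and 2 there are $K,c$ with the following property. Let $\theta=\theta^\circ$, $s\ge K$ and $\varepsilon\le1/K$, and suppose that

$$\max(\sigma,\varepsilon)\le\gamma\le1,\qquad\Gamma(\gamma)\le\varepsilon/K.$$

For every symmetric penalty, with probability at least $9/10$, every solution of (1) satisfies

$$\mathrm{err}(\hat\beta)\ge c\sqrt{\varepsilon\gamma}.$$

The proof is in Appendix C.

**Discussion:** One signal serves for all losses and penalties. The penalty must be deterministic, but it may depend on all the parameters, including $\theta^\circ$. It may also be arbitrarily weak, and this is the main difficulty. The estimator can then use many tiny null coefficients to move the training margins, which in effect replaces $f$ by a Moreau envelope. Lemma 3 shows that under Assumption 2 no such envelope has a more favorable tail than $f$.

## 5 Connection with the minimax rate

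### 5.1 The exact rate for a regular loss

The following benchmark is a standard application of Fano's inequality. Dense versions appear in Long (1995) and Hsu and Mazumdar (2024).

**Proposition 1.** Let $s\ge2$ and let $\varepsilon$ be below an absolute constant. For every estimator there is an $s$-sparse $\theta$ at which its error is at least $c\sqrt{\varepsilon(\sigma+\varepsilon)}$ with probability at least $1/2$.

**Corollary 1.** Let Assumptions 1 and 2 hold, with $s\ge K$ and $\sigma,\varepsilon\le1/K$. Put

$$R_f=\sqrt{\varepsilon\,(\sigma+\gamma_f(\varepsilon))}.$$

- Each norm in (2), suitably tuned, gives $\mathrm{err}(\hat\beta)\le CR_f$ with probability at least $1-Ce^{-n\varepsilon}$, for every $s$-sparse $\theta$.
- Every symmetric penalty gives $\mathrm{err}(\hat\beta)\ge cR_f$ with probability at least $1/2$, for some $s$-sparse $\theta$.

### 5.2 Losses that reach the minimax rate

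**Theorem 3.** Let $\sigma,\varepsilon$ be below an absolute constant, let $\theta$ be $s$-sparse, and let $\Omega$ be a suitable multiple of a norm in (2). Each bound below holds with probability at least $1-Ce^{-n\varepsilon}$, with absolute constants.

(a) The loss $f_\gamma(t)=\frac12(1-t)_++\frac12(1-\gamma t)_+$, with $\gamma$ a suitable multiple of $\sigma+\varepsilon$, gives $\mathrm{err}(\hat\beta)\le C\sqrt{\varepsilon(\sigma+\varepsilon)}$.

(b) There is one loss $f^\star$, satisfying Assumption 1 and independent of $(n,G,d,s)$, that gives $\mathrm{err}(\hat\beta)\le C\varepsilon$ when $\sigma=0$.

Part (b) is an existence result, whose tuning parameter is impractically small. It shows that Proposition 1 is the only obstruction shared by all Lipschitz losses when $\sigma=0$. The results of this section are proved in Appendix D.

### 5.3 Summary

The table gives the rates for $\sigma=0$. In the first four rows, noise adds $\sqrt{\varepsilon\sigma}$. "Exact" means reached by L1, Slope and Group L1-L2, and not improvable by any symmetric penalty.

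| Loss | Order of $M(B)$ | Rate | Status |
|---|---|---|---|
| hinge, logistic, DWD with $q>1$ | $1$ | $\varepsilon^{2/3}$ | exact |
| DWD with $q=1$ | $\log B$ | $\varepsilon^{2/3}\log^{-1/3}(1/\varepsilon)$ | exact |
| DWD with $0<q<1$ | $B^{1-q}$ | $\varepsilon^{(1+q)/(1+2q)}$ | exact |
| $1/\log(e+t)$, extended linearly to $t<0$ | $B/\log^2B$ | $\varepsilon\log^2(1/\varepsilon)$ | upper bound |
| $f^\star$ | irregular | $\varepsilon$ | minimax |

## Appendix A: Preliminary results

Write $y_ix_i=u_i\theta+w_i$ with $w_i\perp\theta$. The vector $w_i$ is standard Gaussian on $\theta^\perp$ and independent of $u_i$. If $\varphi$ is the standard normal density, $u_i$ has density $\pi(u)=2\varphi(u)/(1+e^{-u/\sigma})$. Hence

$$\pi\le2\varphi\le1,\qquad\pi(u)\ge\varphi(u)\ \ (u>0),\qquad\pi(u)\le e^{u/\sigma}\ \ (u<0).\tag{3}$$

Let $\nu$ be the measure $f''$. Then $a(t)=\nu([t,\infty))$ and $f(t)=\inf f+\int(T-t)_+\,\nu(dT)$. Assumption 1 gives

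$$\nu(\mathbb R)\le1,\qquad\int T_+\,\nu(dT)=\int_0^\infty a\le L,\qquad ta(t)\le L,\qquad\frac1{2L}\le M(B)\le LB\ \ (B\ge1).\tag{4}$$

In particular, $\gamma^3/(4L^2)\le\Gamma(\gamma)\le L^2\gamma$ for $\gamma\le1$.

The sequence $j\ell_j^2$ is increasing, and $\ell_j^2\ge\max(d,\log(p/j))$. Since $n\le p$,

$$n\varepsilon\ge\log n,\qquad\varepsilon\ge s/G.\tag{5}$$

The next lemma is standard; compare Bellec, Lecué and Tsybakov (2018).

**Lemma 1.** Let $N$ be as in (2), let $\theta$ be $s$-sparse, and put $|v|=N(v)+\|v\|$. Then $N(\theta)\le1$ and $N(\theta+v)-N(\theta)\ge N(v)-2\|v\|$. Moreover, $\mathbb E\sup_{|v|\le1}\langle g,v\rangle\le C\sqrt{n\varepsilon}$ for $g\sim N(0,I_p)$.

*Proof.* The first claim is Cauchy–Schwarz. For the second, assign the first $s$ weights to $s$ groups containing the support of $\theta$, in the order of $\theta$. Assign the other weights in the order of $v$. This gives

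$$N(\theta+v)\ge N(\theta)-\sum_{j\le s}\lambda_j\|v\|_{(j)}+\sum_{j>s}\lambda_j\|v\|_{(j)},$$

and the first sum is at most $\|v\|$.

For the third claim, $Y=2^{-d/2}G^{-1}\sum_je^{\|g_j\|^2/4}$ has mean one. From $je^{\|g\|_{(j)}^2/4}\le2^{d/2}GY$ we get $\|g\|_{(j)}^2\le4(1+Y)\ell_j^2$. Since $\sum_{j\le s}\ell_j^2\le2n\varepsilon$, both choices of weights satisfy $\sum_j\ell_j\|v\|_{(j)}\le\sqrt{2n\varepsilon}\,|v|$. The rearrangement inequality concludes. ∎

## Appendix B: Proof of Theorem 1

Set $\lambda=C_1\sqrt{\varepsilon\gamma}$, $r=C_2\lambda$, $\delta=r/20$ and $B_0=1/(2\gamma)$. We choose $C_1$, then $C_2$, then $K$. Since $\gamma\ge K\varepsilon/L^2$, a large $K$ makes $\delta/\varepsilon$ and $\gamma/\delta$ as large as needed. In particular $r\le1$.

**Step 1: a good event.** Define the slabs $I_l=\{i:(l-1)\delta<u_i\le l\delta\}$ for $1\le l\le2/\delta$. When $\sigma>0$, (3) gives $\mathbb Ee^{(u_i)_-/(2\sigma)}\le1+\sigma$. By (3), (5) and Chernoff bounds, with probability at least $1-Ce^{-n\varepsilon}$,

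$$\frac{n\delta}{40}\le|I_l|\le2n\delta\ \ \forall l,\qquad\#\{u_i\le0\}\le2n\gamma,\qquad\frac1n\sum_i(u_i)_-\le2\sigma(\sigma+\varepsilon).\tag{6}$$

It follows that $\#\{u_i\le t\}\le4n(\gamma+t_+)$ for all $t$.

Condition on $u$. There are at most $n$ non-empty sets $\{i:u_i\le t\}$ and at most $n$ slabs. Lemma 1, Gaussian concentration and (5) show that, with probability at least $1-2e^{-n\varepsilon}$, for all $v\perp\theta$, $t$ and $l$,

$$\frac1n\sum_{u_i\le t}\langle w_i,v\rangle\le C\sqrt{\varepsilon(\gamma+t_+)}\,|v|,\tag{7}$$

$$\frac1{|I_l|}\sum_{i\in I_l}\langle w_i,v\rangle_-\ge\frac{\|v\|}{\sqrt{2\pi}}-C\sqrt{\varepsilon/\delta}\,|v|.\tag{8}$$

For (8), the expected supremum of the deviation over $|v|\le1$ is bounded by symmetrization and contraction. This supremum is a $|I_l|^{-1/2}$-Lipschitz function of the $w_i$.

**Step 2: the direction on each slice.** For real $t,u,z$,

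$$(t-u-z)_+-(t-u)_+\ge-z\,\mathbf 1\{u\le t\}+(z_--(u-t))_+\,\mathbf 1\{u>t\}.$$

Let $B\ge B_0$ and $v\perp\theta$. Apply this with $t=T/B$, $u=u_i$ and $z=\langle w_i,v\rangle$, average over $i$, and integrate against $\nu(dT)$. By (4) and (7), the first term contributes at least

$$-C\sqrt{\varepsilon\gamma}\,|v|\int\sqrt{1+2T_+}\,\nu(dT)\ge-\lambda|v|/2$$

once $C_1$ is large. Call $R\ge0$ the contribution of the second term. Lemma 1 gives

$$\frac{J(B(\theta+v))-J(B\theta)}B\ge\frac\lambda2\big(N(v)-5\|v\|\big)+R.\tag{9}$$

Suppose that $\|v\|\ge r$ and $N(v)\le5\|v\|$. By (4), $\nu([0,2L^2])\ge a(1)-a(2L^2)\ge1/(2L)$. For $T\in[0,2L^2]$ we have $t=T/B\le1$, so $(t,t+2\delta]$ contains a slab. Keeping only this slab, (6) and (8) give

$$R\ge\frac1{2L}\cdot\frac\delta{40}\Big(\frac{\|v\|}{\sqrt{2\pi}}-6C\sqrt{\varepsilon/\delta}\,\|v\|-2\delta\Big)\ge cr\|v\|.$$

Choose $C_2$ so that $cr>5\lambda/2$. Then (9) implies, for all $B\ge B_0$ and $v\perp\theta$,

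$$J(B(\theta+v))>J(B\theta)\ \text{ if }\|v\|\ge r,\qquad J(B(\theta+v))\ge J(B\theta)-\tfrac52B\lambda r\ \text{ always}.\tag{10}$$

**Step 3: the estimator is long.** By convexity,

$$J(2B_0\theta)-J(B_0\theta)\le B_0\Big(\lambda-\frac1n\sum_iu_i\,a(u_i/\gamma)\Big).$$

By (6) and the monotonicity of $a$, the positive $u_i$ contribute to this average at least

$$\frac\delta{40}\sum_l(l-1)\delta\,a(l\delta/\gamma)\ge\frac1{120}\int_{2\delta}^1u\,a(u/\gamma)\,du\ge\frac{\gamma^2M(1/\gamma)-2\delta^2}{120}.$$

The negative ones contribute at least $-2\sigma(\sigma+\varepsilon)$. For large $K$, the average is therefore at least $c\gamma^2M(1/\gamma)\ge c\sqrt{K\varepsilon\gamma}\ge4\lambda$.

By (10), $J(2B_0\theta)$ is then strictly below every value of $J$ on the hyperplane $\langle\beta,\theta\rangle=B_0$. By convexity, every minimizer has the form $B(\theta+v)$ with $B>B_0$ and $v\perp\theta$. The first part of (10) gives $\mathrm{err}(\hat\beta)\le\|v\|<r$. ∎

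**Remark 1.** The proof is unchanged if we add to $J$ a non-negative convex function that vanishes on $\{B\theta:B\ge B_0\}$.

## Appendix C: Proof of Theorem 2

We choose a small constant $\zeta\le10^{-3}$, then a large integer $K$. Until the last line of the proof, $c$ and $C$ depend on neither. Set

$$\rho=\zeta\sqrt{n\varepsilon},\qquad\bar r=\zeta\sqrt{\varepsilon\gamma},\qquad\xi=\bar r/4,\qquad r=\xi/500,\qquad h'=\lceil h\varepsilon^{-2/3}\rceil.$$

We have $n\ge s/\varepsilon\ge K^2$, so $n\varepsilon\ge K\ell_K^2\ge(K/2)\log n$. For large $K$, the hypotheses and (4) also give

$$\gamma\le\zeta^2\varepsilon^{1/3},\qquad\Gamma(\gamma)\le\zeta^2\varepsilon,\qquad\zeta\varepsilon\le\bar r\le\zeta\gamma,\qquad\xi\le\mu_2/10.\tag{11}$$

Write $\beta^\perp$ for the projection of $\beta$ on $\theta^\perp$. All minimizers lie in the compact convex set $\mathcal B=\{\Omega\le f(0)\}$. For $b>0$, let

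$$\mathcal C=\{\beta\in\mathcal B:\ \langle\beta,\theta\rangle\ge b,\ \|\beta^\perp\|\le r\langle\beta,\theta\rangle\}.$$

We show that $\mathcal C$ contains a minimizer with probability at most $1/10$. Letting $b\downarrow0$ then gives $\mathrm{err}(\hat\beta)\ge r/2$ with probability at least $9/10$.

### C.1 The auxiliary problem

We may assume that $f$ is affine near $-\infty$. Indeed, replacing $f$ by a tangent on $(-\infty,-A]$ preserves the assumptions and $\Gamma$. It leaves $J$ unchanged on $\mathcal B$ with probability tending to one as $A\to\infty$.

With $f^*$ the convex conjugate, $\alpha\mapsto f^*(-\alpha)$ is now continuous on its domain, a compact interval $\mathcal D\subset[0,1]$. For $z\in\mathbb R^n$ and $\omega\in\mathbb R$, define

$$F(z,\omega)=\max_{\alpha\in\mathcal D^n}\frac1n\Big[-\langle\alpha,z\rangle-\omega\|\alpha\|-\sum_if^*(-\alpha_i)\Big].\tag{12}$$

The function $F$ is convex, $F(z,0)=\frac1n\sum_if(z_i)$, and

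$$F(z',\omega')\le F(z,\omega)\quad\text{whenever }\omega'\ge\omega+\|z'-z\|.\tag{13}$$

If $\omega\ge0$ and $\alpha\ne0$ attains the maximum in (12), the optimality conditions read

$$-\alpha_i\in\partial f(z_i+\kappa\alpha_i),\qquad\kappa=\omega/\|\alpha\|.\tag{14}$$

In particular, $z_i<z_{i'}$ implies $\alpha_i\ge\alpha_{i'}$.

Let $g\sim N(0,I_p)$ and $\eta\sim N(0,I_n)$ be independent of each other and of $u$. Put

$$H_{g,\eta}(\beta)=F\big(\langle\beta,\theta\rangle u+\|\beta^\perp\|\eta,\ \langle g,\beta^\perp\rangle\big)+\Omega(\beta).$$

We use the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015).

> Let $W,g,\eta$ have independent standard Gaussian entries, and let $\Psi$ be continuous on a product of compact sets. Let $X=\min_v\max_\alpha\{\alpha^TWv+\Psi(v,\alpha)\}$ and $Y=\min_v\max_\alpha\{\|v\|\langle\eta,\alpha\rangle+\|\alpha\|\langle g,v\rangle+\Psi(v,\alpha)\}$. Then $\mathbb P(X<t)\le2\mathbb P(Y\le t)$. If the sets are convex and $\Psi$ is convex-concave, then also $\mathbb P(X>t)\le2\mathbb P(Y\ge t)$.

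Apply it conditionally on $u$, in the variable $v=\beta^\perp+\iota\langle\beta,\theta\rangle\theta$, and let $\iota\downarrow0$. After taking left limits in $t$, we obtain

$$\mathbb P\big(\min_{\mathcal C}J<t\mid u\big)\le2\,\mathbb P\big(\min_{\mathcal C}H<t\mid u\big),\qquad\mathbb P\big(\min_{\mathcal B}J\ge t\mid u\big)\le2\,\mathbb P\big(\min_{\mathcal B}H\ge t\mid u\big).\tag{15}$$

### C.2 A good event

Define

$$I=\{i:u_i\le8\gamma(1+|\eta_i|)\},\qquad U_i=(u_i)_++\varepsilon^{1/3}|\eta_i|,\qquad S(t)=\frac1n\sum_i|\eta_i|\,\mathbf 1\{|u_i-t|\le\bar r|\eta_i|\}.$$

**Lemma 2.** On an event $\mathcal E$ of probability at least $1-10^{-4}$, the $u_i$ are distinct and the following hold.

(a) $\#\{u_i+\bar r|\eta_i|<t\}\ge cnt$ for $t\in[\gamma/2,1]$, and $\#\{u_i\le t\}\le Cnt$ for $t\ge\gamma/2$.

(b) $\frac1n\sum_iu_i^2\le C$, and

$$\frac1n\sum_{i\in I}\Big(1+\eta_i^2+\frac{u_i^2}{\gamma^2}\Big)\le C\gamma,\qquad\frac1n\sum_{u_i>0}U_i\,a\Big(\frac{u_i}{8\gamma}\Big)\le C\big(\gamma^2M(1/\gamma)+\varepsilon^{1/3}\gamma\big).$$

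(c) $\sup_tS(t)\le C\bar r$.

(d) $|\langle\alpha,\eta\rangle|\le\rho\|\alpha\|$ whenever $\alpha_i$ is a non-increasing function of $u_i$.

(e) $\sum_{j\le2h}\|g_j\|^2\le4n\varepsilon$ and $\sum_{j\le2h}\langle g,e_j\rangle^2\le\rho^2$.

(f) At least $2h'$ groups $j>2h$ satisfy $\|g_j\|\ge\ell_s/4$.

*Proof.* (a) Use (3), $\sigma\le\gamma$, and Chernoff bounds at the points $t=2^l\gamma/2$. The failure probabilities sum to at most $C\sum_le^{-cn2^l\gamma}$, and $n\gamma$ is large.

(b) Use (3), (4) and Markov's inequality. For the last expectation, note that $\int_0^8u\,a(u/(8\gamma))\,du=64\gamma^2M(1/\gamma)$. For $u>8$, we have $a(u/(8\gamma))\le a(1/\gamma)\le2\gamma^2M(1/\gamma)$.

(c) For $t'\in\bar r\mathbb Z$, let $Z_i=|\eta_i|\,\mathbf 1\{|u_i-t'|\le\bar r(1+|\eta_i|)\}$. The average of the $Z_i$ dominates $S(t)$ for $|t-t'|\le\bar r$. Since $\mathbb Ee^{Z_i}\le1+C\bar r$, this average exceeds $(C+1)\bar r$ with probability at most $e^{-n\bar r}\le n^{-3}$. With probability close to one, $S$ vanishes outside $[-n,n]$, which contains at most $3n^2$ grid points.

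(d) The projection of $\pm\eta$ on the cone of monotone sequences has mean squared norm $\sum_{i\le n}1/i$ (Amelunxen et al., 2014). Apply Markov's inequality, using $\rho^2\ge\zeta^2(K/2)\log n$.

(e) The two sums are chi-squared variables. Their degrees of freedom are at most $sd\le n\varepsilon$ and $s\le n\varepsilon/\log(1/\varepsilon)$, respectively.

(f) We have $\ell_s^2/16\le\frac18\max(d,\log(2eG/s))$. Hence each group qualifies with probability at least $c(s/G)^{1/8}$. The count is binomial with mean at least $cs(G/s)^{7/8}$. By (5), $h'\le s(G/s)^{2/3}$ and $G/s\ge K$. ∎

### C.3 The shape of the dual weights

The next lemma says that, relative to $\|\alpha\|$, the loss offers little resistance either to shortening $\beta$ or to rotating it.

**Lemma 3.** On $\mathcal E$, let $B>0$, $0\le\tau\le\bar r$ and $\omega\ge0$. Let $\alpha\ne0$ attain the maximum in $F(B(u+\tau\eta),\omega)$. Then at least one of the following holds:

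$$\text{(i)}\ \ \sum_i\alpha_iU_i\le C\rho\|\alpha\|,\qquad\qquad\text{(ii)}\ \ \sum_i\alpha_i\big(\mu_2(u_i)_+-2\eta_i\big)\le C\rho\|\alpha\|.$$

*Proof.* Put $z_i=u_i+\tau\eta_i$ and $V=\|\alpha\|/\sqrt n$, so that $\rho\|\alpha\|=n\zeta V\sqrt\varepsilon$. With $\kappa$ from (14), call $w$ a *weight at $z$* if $-w\in\partial f(Bz+\kappa w)$. Thus $\alpha_i$ is a weight at $z_i$.

Let $\psi(z)$ be the largest weight at $z$. If $\kappa=0$, then $\psi(z)=a(Bz)$. If $\kappa>0$, the weight is unique, $Bz+\kappa\psi(z)=\mathrm{prox}_{\kappa f}(Bz)$, and $\psi$ is $(B/\kappa)$-Lipschitz. In both cases, $\psi$ is non-increasing and left-continuous, $\psi(z)\le a(Bz)$, and every weight at $z$ lies in $[\psi(z^+),\psi(z)]$. Write $\psi(z)=\varrho([z,\infty))$ for a measure $\varrho$, and set

$$\psi_0=\psi(0),\qquad T=\max(1,\kappa\psi_0),\qquad\hat\gamma=T/B.$$

We need three properties.

**(P1)** *Every weight $w$ at $z\le\hat\gamma/2$ is at least $\psi_0/(2L)$.* Let $t=Bz+\kappa w$. If $t\ge T$, then $\kappa w\ge T/2$, so $w\ge\psi_0/2$. If $t<1$, then $w\ge a(1)\ge\psi_0/L$. If $t<\kappa\psi_0$, then $w\ge\psi_0$.

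**(P2)** *Either $\varrho(\mathbb R)\le L\psi_0$, or $\psi$ is $(\psi_0/\hat\gamma)$-Lipschitz.* If $\kappa\psi_0<1$, then $\psi_0\ge a(1)\ge1/L$, while $\varrho(\mathbb R)\le1$. Otherwise $B/\kappa=\psi_0/\hat\gamma$.

**(P3)** *If $z_0\ge\hat\gamma$ and $z\ge4z_0$, then $\psi(z)\le L\psi(z_0)\,a(z/(4z_0))$.* Indeed, $Bz_0+\kappa\psi(z_0)\le2Bz_0$, so $\psi(z_0)\ge a(4Bz_0)$. Assumption 2 gives $\psi(z)\le a(Bz)\le L\,a(4Bz_0)\,a(z/(4z_0))$.

**Case 1: $\hat\gamma\le\gamma$.** By Lemma 2(a), at least $cn\gamma$ indices have $z_i<\gamma$, and hence $\alpha_i\ge\psi(\gamma)$. Therefore $\psi(\gamma)\le CV/\sqrt\gamma$.

For $i\notin I$ we have $z_i\ge u_i/2\ge4\gamma$, so (P3) gives $\alpha_i\le CV\gamma^{-1/2}a(u_i/(8\gamma))$. On $I$ we use Cauchy–Schwarz. By Lemma 2(b), (4) and (11),

$$\frac1n\sum_i\alpha_iU_i\le CV\big(\gamma^{3/2}M(1/\gamma)+\varepsilon^{1/3}\sqrt\gamma\big)\le C\zeta V\sqrt\varepsilon.$$

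This is (i).

**Case 2: $\hat\gamma>\gamma$.** By (P1) and Lemma 2(a),

$$V^2\ge c\,\psi_0^2\min(\hat\gamma,1)\ge c\,\psi_0^2\gamma.\tag{16}$$

For $z\le0$, (P2) gives $\psi(z)\le\psi_0(L+|z|/\gamma)$. For $z>0$, (P3) and (4) give $\psi(z)\le C\psi_0\min(1,\hat\gamma/z)$. Use Lemma 2(b) for the negative $u_i$, and Lemma 2(a) on dyadic shells for the others. This yields

$$\frac1n\sum_i\psi(u_i)^2\le C\psi_0^2\min(\hat\gamma,1)\le CV^2.$$

Next, $|\alpha_i-\psi(u_i)|\le\varrho([u_i-\bar r|\eta_i|,\,u_i+\bar r|\eta_i|])$. With Lemma 2(d), we get

$$-\frac1n\langle\alpha,\eta\rangle\le C\zeta V\sqrt\varepsilon+\int S\,d\varrho.$$

We claim that $\int S\,d\varrho\le C\bar r\psi_0$. Under the first alternative of (P2), this follows from Lemma 2(c). Under the second, Lemma 2(c) handles $[0,\infty)$, which has mass $\psi_0$. For the rest, Lemma 2(b) gives

$$\int_{(-\infty,0)}S\,d\varrho\le\frac{\psi_0}\gamma\cdot\frac1n\sum_{i\in I}2\bar r\eta_i^2\le C\bar r\psi_0.$$

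By (16), $\bar r\psi_0\le C\zeta V\sqrt\varepsilon$. Finally, $\frac{\mu_2}n\sum_i\alpha_i(u_i)_+\le C\varepsilon^{3/5}V\le\zeta V\sqrt\varepsilon$ for large $K$. This proves (ii). ∎

### C.4 Every accurate vector can be improved

**Lemma 4.** On $\mathcal E$, for each $\beta\in\mathcal C$ there is $\beta'\in\mathcal B$ such that $H_{g',\eta'}(\beta')<H_{g,\eta}(\beta)$ for all $(g',\eta')$ within distance $\rho$ of $(g,\eta)$.

*Proof.* Write $\beta=B(\theta+v)$ with $v\perp\theta$ and $\|v\|\le r$. Change the signs of the groups $j>2h$ so that $\langle g_j,v_j\rangle\ge0$. This preserves $B$, $\|v\|$ and $\Omega$, and does not increase $H_{g,\eta}$. By Lemma 2(e), we now have $\langle g,v\rangle\ge-2r\sqrt{n\varepsilon}$.

**Step 1: two moves that do not increase the penalty.** Let $k\in\{1,2\}$. At most $100h(r/\mu_k)^2\le h/4$ groups have $\|v_j\|>\mu_k/(10\sqrt h)$. Remove these groups from $\mathcal J_k$ to obtain $\mathcal J_k'$. Among the groups in Lemma 2(f), choose a set $Q$ of $h'$ groups with $\|v_j\|\le\mu_2/(10\sqrt h)$. Define

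$$\Delta_k=-\frac\xi{\sqrt h}\sum_{j\in\mathcal J_k'}e_j+\frac{\xi\sqrt h}{4h'}\sum_{j\in Q}\frac{g_j}{\|g_j\|}.$$

Compare the group norms of $\theta+v$ and $\theta+v+\Delta_k$.

- Each norm in $\mathcal J_k'$ stays above $0.8\mu_k/\sqrt h$. It drops by at least $\xi/(2\sqrt h)$, because the group has cosine at least $1/2$ with $e_j$ throughout the move. The total drop is at least $3\xi\sqrt h/8$.
- Each norm in $Q$ stays below $0.2\mu_k/\sqrt h$. The total rise is at most $\xi\sqrt h/4$.

Hence, for every $t$, the sum over the groups of $(\text{norm}-t)_+$ does not increase. The new vector of norms is therefore weakly majorized by the old one, and lies in the convex hull of its signed permutations (Marshall and Olkin, 1979). It follows that

$$\Omega(B(\theta+v+\Delta_k))\le\Omega(\beta).\tag{17}$$

Write $\Delta_k=-b_k\theta+\Delta_k^\perp$, so that $0\le b_k\le\xi\mu_k$. We have $\|\Delta_2^\perp\|\le s_2:=2\xi$, and

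$$\|\Delta_1^\perp\|\le\|\Delta_1+\xi\theta\|\le\xi\Big(\frac{10r}{\mu_1}+2\mu_2+\frac14\sqrt{h/h'}\Big)\le s_1:=\xi\varepsilon^{1/3}.$$

By Lemma 2(e) and (f), and since $h\ge s/3$,

$$\langle g,\Delta_k^\perp\rangle\ge\xi\sqrt h\,\ell_s/16-2\xi\rho\ge\xi\sqrt{n\varepsilon}/30.\tag{18}$$

**Step 2: a combination of the moves lowers the objective.** For $P=(P^1,\dots,P^4)\in\mathbb R^4$, let $\Lambda(P)=F(P^1u+P^2\eta,P^3)+P^4$. Let $\Lambda(P,\alpha)$ be the same expression before maximizing over $\alpha$. With $\omega_0=B\langle g,v\rangle_+$, define

$$P_0=\big(B,\ B\|v\|,\ \omega_0,\ \Omega(\beta)\big),$$

$$P_k=\big(B(1-b_k),\ B(\|v\|+s_k),\ \omega_0+B\xi\sqrt{n\varepsilon}/60,\ \Omega(\beta)\big),\qquad k=1,2.$$

By (13), $\Lambda(P_0)\le H_{g,\eta}(\beta)$.

On the convex hull of $\{0,P_0,P_1,P_2\}$, the function $\Lambda(P,\alpha)$ is affine in $P$ and concave in $\alpha$. Let $P$ minimize $\Lambda$ on this hull. By the minimax theorem, there is an $\alpha$ that maximizes $\Lambda(P,\cdot)$ and such that $P$ minimizes $\Lambda(\cdot,\alpha)$.

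Suppose that $P$ is a convex combination with positive weight on $P_0$. Then $P_0$ also minimizes $\Lambda(\cdot,\alpha)$. If $\alpha=0$, this is false, since $\Omega(\beta)>0$ makes the vertex $0$ strictly better. If $\alpha\ne0$, Lemma 3 applies, because $P^1>0$ and $P^2/P^1\le(r+2\xi)/(1-\xi)\le\bar r$. Taking $k=1$ in case (i) and $k=2$ in case (ii), we obtain

$$\Lambda(P_k,\alpha)-\Lambda(P_0,\alpha)=\frac Bn\Big[b_k\langle\alpha,u\rangle-s_k\langle\alpha,\eta\rangle-\frac{\xi\sqrt{n\varepsilon}}{60}\|\alpha\|\Big]\le\frac{B\xi\sqrt{n\varepsilon}\,\|\alpha\|}n\Big(C\zeta-\frac1{60}\Big).$$

We fix $\zeta$ so that this is negative, which is again a contradiction.

Thus $\Lambda(P)<\Lambda(P_0)$, and $P=t_1P_1+t_2P_2$ with $t_k\ge0$ and $t:=t_1+t_2\le1$.

**Step 3: back to a vector.** Let $\beta'=\sum_kt_kB(\theta+v+\Delta_k)$. If $t=0$, then $H_{g',\eta'}(\beta')=\Lambda(P)$ and we are done. Suppose $t>0$, and put $\varsigma=\|\beta'^\perp\|$. By (17) and (18),

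$$\langle\beta',\theta\rangle=P^1,\qquad\varsigma\le P^2\le3tB\xi,\qquad\langle g,\beta'^\perp\rangle\ge P^3+\frac{tB\xi\sqrt{n\varepsilon}}{100},\qquad\Omega(\beta')\le P^4.$$

In particular $\beta'\in\mathcal B$. Since $\zeta\le1/600$, we also have $\langle g,\beta'^\perp\rangle-2\rho\varsigma\ge P^3+\rho(P^2-\varsigma)$. By (13),

$$H_{g',\eta'}(\beta')\le\chi(\varsigma)+P^4,\qquad\text{where }\chi(x)=F\big(P^1u+x\eta,\ P^3+\rho(P^2-x)\big).$$

A maximizer $\alpha$ in $\chi(0)$ is a non-increasing function of $u_i$, by (14). Lemma 2(d) then gives, for $x\ge0$,

$$\chi(x)\ge\chi(0)+\frac xn\big(\rho\|\alpha\|-\langle\alpha,\eta\rangle\big)\ge\chi(0).$$

Being convex, $\chi$ is non-decreasing on $[0,\infty)$. Hence $H_{g',\eta'}(\beta')\le\chi(P^2)+P^4=\Lambda(P)<H_{g,\eta}(\beta)$. ∎

### C.5 Conclusion

We may assume that $\mathcal C$ is non-empty. Outside a set of values of $u$ of probability $1/100$, we have $\mathbb P(\mathcal E\mid u)\ge99/100$. Condition on such a $u$, and choose $t$ with

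$$\mathbb P\big(\min_{\mathcal C}H<t\big)\le1/50\le\mathbb P\big(\min_{\mathcal C}H\le t\big).$$

The set of $(g,\eta)$ where $\mathcal E$ holds and $\min_{\mathcal C}H\le t$ has Gaussian measure at least $1/100$. Since $\rho\ge5$, Gaussian isoperimetry shows that its $\rho$-neighborhood has measure at least $49/50$. On this neighborhood, Lemma 4 gives $\min_{\mathcal B}H<t$.

By (15), with conditional probability at least $1-4/50$,

$$\min_{\mathcal B}J<t\le\min_{\mathcal C}J.$$

So $\mathcal C$ contains a minimizer with probability at most $9/100$. This proves Theorem 2 with $c=\zeta/4000$. ∎

## Appendix D: Proofs for Section 5

**Proof of Proposition 1.** There is a $c$-separated set of $e^{cn\varepsilon}$ unit vectors $v$, each supported on $s-1$ of the groups $2,\dots,G$. If $d\ge\log(G/s)$, take a volumetric packing on fixed groups. Otherwise use the sparse Varshamov–Gilbert lemma.

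Put $\theta_v=\cos\delta\,e_1+\sin\delta\,v$, with $v$ uniform on this set and $\delta$ small. By Fano's inequality, the error is at least $c\delta$ with probability $1/2$, provided that the mutual information $\mathcal I=I(v;y\mid x)$ is at most $c_0\varepsilon$, for an absolute $c_0$. We bound $\mathcal I$ in two ways.

Given $t=\langle x,e_1\rangle$, the label differs from $\mathrm{sign}(t)$ with probability at most $Ce^{-c|t|/(\delta+\sigma)}$. Binary entropy is at most twice the square root of this probability. Hence $\mathcal I\le C(\delta+\sigma)$. When $\sigma\le c_1\varepsilon$, with $c_1$ small, we take $\delta=c_1\varepsilon$.

For $\sigma>0$, let $t'=\langle x,\theta_v\rangle$ and $\phi(t)=(1+e^{-t/\sigma})^{-1}$. The symmetrized Kullback–Leibler divergence between the models $\theta_v$ and $e_1$ is

$$\frac1\sigma\mathbb E\big[(\phi(t)-\phi(t'))(t-t')\big]=\frac{2(1-\cos\delta)}\sigma\,\mathbb E[t\phi(t)]\le\frac{\delta^2}\sigma.$$

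Hence $\mathcal I\le\delta^2/\sigma$. When $\sigma>c_1\varepsilon$, we take $\delta=\sqrt{c_0\varepsilon\sigma}$. ∎

**Proof of Corollary 1.** For $T,B\ge1$, Assumption 2 and (4) give

$$M(TB)=M(T)+T^2\int_1^Bt\,a(Tt)\,dt\le LT+LT^2a(T)M(B)\le3L^2TM(B).$$

Thus $\Gamma(\gamma/T)\le9L^4\Gamma(\gamma)/T$ for $\gamma\le1$. For a large constant $T$, Theorem 1 therefore applies with $\gamma=T(\sigma+\gamma_f(\varepsilon))$. This gives the upper bound.

For the lower bound, $\gamma=\gamma_f(\varepsilon)/T$ satisfies the condition on $\Gamma$ in Theorem 2. If $\gamma\ge\max(\sigma,\varepsilon)$, apply that theorem. Otherwise $R_f\le C\sqrt{\varepsilon(\sigma+\varepsilon)}$, and Proposition 1 applies. ∎

**Proof of Theorem 3.** Let $K$ be the constant of Theorem 1 for $L=4$.

(a) For $\gamma\le1$, the loss $f_\gamma$ satisfies Assumption 1 with $L=4$. It has $M(1/\gamma)\ge1/(4\gamma)$, so $\Gamma(\gamma)\ge\gamma/16$. Apply Theorem 1 with $\gamma=16K(\sigma+\varepsilon)$.

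(b) Let $(\gamma_j)_{j\ge1}$ be a sequence in $\{1/2,1/4,\dots\}$ that takes each value infinitely often. Set $T_1=1$, $T_j=jT_{j-1}/\gamma_{j-1}$, and

$$f^\star(t)=\sum_{j\ge1}2^{-j}f_{\gamma_j}(t/T_j).$$

This loss satisfies Assumption 1 with $L=4$. Given the problem sizes, pick $j\ge ne^{n\varepsilon}$ with $\gamma_j\in[64K\varepsilon,128K\varepsilon]$. By rescaling $\beta$ and the tuning parameter, we may replace $f^\star(t)$ with $2^{j-1}f^\star(T_jt)$.

The terms of index at least $j$ then form a loss that satisfies Assumption 1 with $L=4$ and has $\Gamma(\gamma_j)\ge\gamma_j/64\ge K\varepsilon$. The earlier terms are convex, non-negative and zero for $t\ge1/j$. With probability at least $1-n/j$, all the $u_i$ exceed $1/j$. The earlier terms then contribute nothing to $J(B\theta)$ for $B\ge1$. Theorem 1 and Remark 1 give $\mathrm{err}(\hat\beta)\le C\sqrt{\varepsilon\gamma_j}\le C\varepsilon$. ∎
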